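# The Adaptivity Gap of Model Selection under Transfer: Noise, Star Number and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transfer learning over a nested hierarchy of hypothesis classes, each level has its own *bias* and its own *transfer exponent*. Hanneke, Kpotufe and Mahdaviyeh showed that one can attain the rate of the level containing the best source classifier. They also showed that ignorance of the exponents alone can make every learner arbitrarily slower than an oracle that knows the best level.

We determine the cost of not knowing the exponents, up to logarithmic factors, for every target sample size and noise level. It depends on the target noise, the VC dimension, the star number, and the amounts of labeled and unlabeled target data. In particular, if the noise is low, the star number is finite and the biases do not increase along the hierarchy, the oracle rate is attainable up to a constant factor *with no target data at all*.

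## 1 Introduction

A transfer learner has $n_P$ labeled examples from a source $P$ and $n_Q$ from a target $Q$, and is judged by its excess risk $\mathcal E_Q$ on the target. It usually has to choose a model as well, say from a hierarchy $\mathcal H_1\subset\mathcal H_2\subset\cdots$. This choice is hardest when target labels are too scarce to validate it, which is also when transfer matters most.

Hanneke, Kpotufe and Mahdaviyeh (2023), henceforth HKM, formalized the problem. Fitting $\mathcal H_i$ to the source data gives target excess risk
$$\psi(i)\approx\alpha_i+\epsilon_i^{1/\rho_i}.$$
Here $\epsilon_i$ is the source estimation error, $\rho_i$ is the transfer exponent, and the bias $\alpha_i$ is the target excess risk of the best source classifier in $\mathcal H_i$. An oracle attains $\min_i\psi(i)$.

Their adaptive learner (Theorem 2 there) attains the better of the target-only rate and $\psi(i_P^*)$, where $i_P^*$ is the first level containing a global source risk minimizer. Their Theorem 4 exhibits two unbiased levels, with exponents $\rho_a>\rho_b$ in unknown order, on which every learner suffers the slow rate $n_P^{-1/\rho_a}$, provided $n_Q\lesssim n_P^{1/\rho_a}$. They leave open whether structure in the hierarchy can control this gap. We show that it can, and we compute the gap.

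**Main Results.** Let $\beta\in[0,1]$ be the Bernstein exponent of the target. Let $d$ and $s$ be the VC dimension and star number of $\mathcal H_{i_P^*}$. We allow $m\ge n_Q$ unlabeled target points, so that $m=n_Q$ is the setting of HKM.

For this overview, suppose the biases are nonincreasing, as they are in Theorem 4 of HKM and in their neural network examples. Write $\omega=\min_{i\le i_P^*}\psi(i)$ and $\alpha=\min\{\omega,\alpha_1\}$. Up to logarithms, we attain adaptively
$$\mathcal E_Q(\hat h)\lesssim\omega+\min\Big\{D,\ \sqrt{\tfrac D{n_Q}},\ n_Q^{-\frac1{2-\beta}}\Big\},\qquad D=\alpha^\beta+\min\Big\{s\omega^\beta,\ \sqrt{\tfrac{s\omega^\beta}m},\ \tfrac dm\Big\}.\tag{1}$$
The term $n_Q^{-1/(2-\beta)}$ is the classical cost of hold-out validation. The terms involving $D$ are new, and they can be small without any target labels.

- *Adaptive Upper-Bounds.* Theorem 1 gives a proper learner that keeps the guarantee of HKM and also competes with every lower level. Theorem 2 gives an improper learner that attains (1). Both are stated for arbitrary biases, and neither needs $i_P^*$ to exist.

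- *Oracle Rates Can Be Achievable.* For $\beta=1$ and $s<\infty$, the bound is $O(s\omega)$ even when $n_Q=m=0$. No proper learner can guarantee this (Example 1).

- *Matching Lower-Bounds.* The second summand of (1) is necessary, jointly in all its parameters, even for improper learners (Theorem 3). As a special case, take the setting of Theorem 4 of HKM with no target data. The worst-case adaptive rate for hierarchies of finite star number is then $n_P^{-\max\{1/\rho_a,\ \beta/\rho_b\}}$. With infinite star number it can be $n_P^{-1/\rho_a}$ even under noiseless covariate shift (Theorem 4).

**Related Work.** Transfer exponents are due to Hanneke and Kpotufe (2019). Later work refines them for a single class (Hanneke and Kpotufe, 2024), or studies adaptation among many sources (Hanneke and Kpotufe, 2022; Hanneke and Xu, 2026; Chakraborty and Maity, 2026). To our knowledge, the bounds of HKM are the best published ones for hierarchies. For model selection without transfer, including hold-out bounds, see Koltchinskii (2006), Massart (2007) and Arlot and Bartlett (2011).

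Our procedures borrow several ideas. Intersecting source confidence sets across levels is the method of HKM, and we use two-sided sets of the kind found in Koltchinskii (2006) and Hanneke and Kpotufe (2024). Hanneke and Kpotufe (2019) measure such sets on unlabeled target data in order to choose among sources for one class. Our score is a version of the comparison principle of Lepski (1990) and Goldenshluger and Lepski (2011). Unlabeled data also drive model selection in Schuurmans (1997), Zellinger et al. (2021) and Wang (2023).

Predicting where a confidence set is unanimous comes from selective classification (El-Yaniv and Wiener, 2010; Balcan et al., 2023). The star number is due to Hanneke and Yang (2015). The proof of Lemma 3 uses the sampling argument of Clarkson and Shor (1989).

**Paper Organization.** Section 2 gives the definitions and two examples, and Section 3 states the results. Section 4 proves them from a few lemmas, whose proofs are in the appendices.

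## 2 Preliminaries

### 2.1 Setup

**Basic Definitions.** Classifiers map $\mathcal X$ to $\{\pm1\}$, and $R_\mu(h)=\mu(h(X)\ne Y)$. We make the usual measurability assumptions. The hierarchy may be finite or infinite. Its union is $\mathcal H$, and $\mathcal H_j$ has VC dimension $1\le d_j<\infty$.

By convention, $0^0=1$, a ratio with denominator zero is $+\infty$, and averages over an empty sample are zero.

**Assumption 1.** Both risks attain their minimum on every $\mathcal H_j$, and $R_Q$ attains its minimum on $\mathcal H$ at some $h_Q^*\in\mathcal H_{i_Q^*}$.

Fix a source risk minimizer $h_j^*$ in each $\mathcal H_j$, and write
$$\mathcal E_{P,j}(h)=R_P(h)-R_P(h_j^*),\qquad \mathcal E_Q(h)=R_Q(h)-R_Q(h_Q^*),\qquad \alpha_j=\mathcal E_Q(h_j^*).$$
We also write $\|f-g\|=Q_X(f\ne g)$, and $\|f-g\|_S$ for its empirical version on a sample $S$.

**Definition 1 (Noise and Transfer Parameters).** The numbers $C_\beta\ge1$, $\beta,\beta_{P,j}\in[0,1]$, $C_{\rho_j}>0$ and $\rho_j\in(0,\infty]$ are such that, for all $j$ and $h\in\mathcal H_j$,
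$$P_X(h\ne h_j^*)\le C_\beta\,\mathcal E_{P,j}(h)^{\beta_{P,j}},\qquad \|h-h_Q^*\|\le C_\beta\,\mathcal E_Q(h)^\beta,\qquad \mathcal E_Q(h)\le\alpha_j+C_{\rho_j}\mathcal E_{P,j}(h)^{1/\rho_j}.$$

Such parameters always exist, and $\beta$ is the $\beta_Q$ of HKM. Below, $C$ denotes a constant depending only on $C_\beta$, and $c,c_1,c_2,\dots$ are positive universal constants.

**Transfer Setting.** The learner has $n_P\ge1$ source examples, $n_Q\ge0$ labeled target examples, and a sample $U$ of $m\ge n_Q$ unlabeled target points, all independent. In the upper bounds we use three labeled target samples of size $n_Q$ each. These, and $U$ when $m=n_Q$, can be obtained by splitting one sample, at the cost of constants.

**Model Selection Setting.** Fix $\delta\in(0,1)$ and let $\delta_j=\delta/(j(j+1))$.

**Definition 2 (Level Rates).** For large enough $C_0,C_0'$ depending only on $C_\beta$, let
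$$\epsilon_j=C_0\Big(\frac{d_j\log(en_P/\delta_j)}{n_P}\Big)^{\frac1{2-\beta_{P,j}}},\qquad \epsilon_Q=C_0'\Big(\frac{d_{i_Q^*}\log(en_Q/\delta_{i_Q^*})}{n_Q}\Big)^{\frac1{2-\beta}},$$
with $\epsilon_Q=\infty$ if $n_Q=0$. Set $\psi(j)=\alpha_j+C_{\rho_j}\epsilon_j^{1/\rho_j}$ and $\phi(j)=\min\{\psi(j),\epsilon_Q\}$.

Up to the placement of constants, Theorem 2 of HKM is the guarantee $\mathcal E_Q(\hat h)\le\phi(i_P^*)$.

**Definition 3 (Star Number).** The star number $s_j\le\infty$ of $\mathcal H_j$ is the supremum of the $N$ for which there are points $x_1,\dots,x_N$ and classifiers $h_0,\dots,h_N\in\mathcal H_j$ such that, for $1\le u,v\le N$, $h_v(x_u)\ne h_0(x_u)$ exactly when $u=v$.

We always have $d_j\le s_j\le|\mathcal H_j|$. Thresholds have star number 2, while intervals have infinite star number.

**Definition 4 (Sufficient Levels).** A level $K$ is *sufficient* if, for all $j\ge K$,
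$$\mathcal E_{P,j}(h_K^*)\le\sqrt{P_X(h_K^*\ne h_j^*)\,d_j/n_P}.$$

Since $\mathcal E_{P,j}(h_K^*)\le P_X(h_K^*\ne h_j^*)$, any level whose source approximation error is at most $d_K/n_P$ is sufficient. So sufficient levels always exist, and $i_P^*$ is one of them whenever it is defined.

### 2.2 Examples and Intuition

**Example 1 (Combining Levels Pointwise).** On $\{x_1,x_2,x_3\}$, let $\mathcal H_1=\{(+,+,+)\}$, and let $\mathcal H_2$ also contain $g=(+,-,-)$ and $g'=(-,+,-)$. Let $P_X$ put mass $1/(100n_P)$ on $x_1$ and the rest on $x_3$. Consider three problems in which $Q_X$ is a point mass and one classifier labels both distributions: $x_1$ with $g$, $x_2$ with $g'$, and $x_3$ with $g$.

In each problem $\beta=1$, $\alpha_1\ge\alpha_2=0$, and the oracle rate is $\tilde O(1/n_P)$. It is attained at level 1 in the first two problems and at level 2 in the third.

With probability at least $0.99$, the source sample contains only $(x_3,-)$. Each member of $\mathcal H_2$ has excess risk 1 in one of the problems. So without target data, every proper learner has excess risk 1 with probability at least $0.33$ in some problem.

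Yet $(+,+,-)$ is perfect in all three. It follows level 2 where the plausible members of that level agree, and follows level 1 elsewhere.

**Example 2 (Rows and Columns).** On a $q\times q$ grid, let level 1 label one row positive, and let level 2 add the classifiers that label one column negative. Suppose the source data identify neither the best row nor the best column.

If $Q$ is spread over a negative column, every row classifier has error about $1/q$. If $Q$ is spread over a positive row, the same is true of every column classifier. A learner without target data cannot tell these situations apart, and has constant error in one of them. So the loss is a factor of order $q$, the order of the star number.

## 3 Overview of Results

**Definition 5.** Let
$$G_n(D)=\min\Big\{1,\ D,\ \sqrt{D/n},\ n^{-\frac1{2-\beta}}\Big\},\qquad D_m(\alpha,\omega,d,s)=\alpha^\beta+\min\Big\{s\omega^\beta,\ \sqrt{s\omega^\beta/m},\ d/m\Big\}.$$

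The function $G_n$ is nondecreasing and constant on $[1,\infty]$, and $G_n(tD)\le tG_n(D)$ for $t\ge1$.

### 3.1 Upper Bounds

Fix a sufficient level $K$ and any level $i\le K$. The learners know neither, so the bounds may be minimized over both. Let
$$\omega=\max\{\psi(i),\alpha_{i+1},\dots,\alpha_K\},\qquad \alpha=\min\Big\{\omega,\ \max_{j\le K}\alpha_j\Big\},$$
$$\bar n=\frac{n_Q}{\log(eK/\delta)},\qquad \bar m=\frac m{\log(eK(m+1)/\delta)}.$$
If the biases are nonincreasing, then $\omega=\psi(i)$.

**Theorem 1 (Proper Adaptive Upper-Bound).** There is a proper learner, knowing only the hierarchy and $\delta$, such that with probability at least $1-6\delta$,
$$\mathcal E_Q(\hat h)\le\min\Big\{\phi(K),\ \ 2\psi(i)+C\,G_{\bar n}\big(\alpha^\beta+d_K/\bar m\big)\Big\}.$$

Taking $K=i_P^*$ and keeping only the first term recovers Theorem 2 of HKM. For zero biases and any $\beta>0$, the second term gives the oracle rate up to $\tilde O(d_K/m)$. This is a fast rate in $n_Q$ even with no additional unlabeled data.

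**Theorem 2 (Improper Adaptive Upper-Bound).** There is a learner, knowing only the hierarchy and $\delta$, such that with probability at least $1-6\delta$,
$$\mathcal E_Q(\hat h)\le2\psi(i)+C\,G_{\bar n}\big(D_{\bar m}(\alpha,\omega,d_K,s_K)\big),$$
and also $\mathcal E_Q(\hat h)\le\epsilon_Q+C\bar n^{-1/(2-\beta)}$. In particular, if $\beta=1$ and the biases are nonincreasing, then for all $m\ge n_Q\ge0$,
$$\mathcal E_Q(\hat h)\le C\,s_K\min_{j\le K}\psi(j).$$

**Remark 1 (Role of the Biases).** Some dependence on the biases of other levels is unavoidable. Theorem 5 of HKM shows that, without enough target labels, one cannot tell which of two levels is the unbiased one.

### 3.2 Adaptivity Gap

In the following families the biases are fixed, and the two levels exchange their exponents. Learners may be improper and randomized, and may know the family.

**Theorem 3 (Matching Lower-Bound).** There are universal constants $c,c_0$ with the following property. Take any $c_0\le d\le s\le\infty$ with $d$ finite, any $\beta\in[0,1]$, any sample sizes $n_P$ and $m\ge n_Q\ge0$, and any $d/n_P\le\omega\le1/4$ and $0\le\alpha\le\omega$. There are a hierarchy $\mathcal H_1\subset\mathcal H_2$ with $d_2\le d$ and $s_2\le s$, and a finite family of pairs $(P,Q)$, each satisfying:

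1. $i_P^*=2$, $\beta_{P,1}=\beta_{P,2}=1$, the target has Bernstein exponent $\beta$, and $C_\beta=2^{12}$;
2. $\alpha\ge\alpha_1\ge\alpha_2=0$;
3. some level $j$ has $C_{\rho_j}=1$, $\rho_j\ge1$ and $(d_j/n_P)^{1/\rho_j}\le c_0\omega$.

For every learner,
$$\max_{(P,Q)}\ \mathbb P\Big[\mathcal E_Q(\hat h)\ge\frac c{\log s}\,G_{n_Q}\big(D_m(\alpha,\omega,d,s)\big)\Big]\ge\frac14.$$
If $m=0$ or $s=\infty$, this holds with $\log s$ replaced by 1.

The oracle rate on this family is $\tilde O(\omega)$. So whenever the second term of Theorem 2 dominates, it is tight up to logarithms. Otherwise Theorem 2 already gives the oracle rate.

The hierarchy in Theorem 3 may depend on the parameters. The next result uses fixed hierarchies, as Theorem 4 of HKM does, and places no restriction on $n_Q$.

**Theorem 4 (Fixed Hierarchies).** There are two hierarchies $\mathcal H_1\subset\mathcal H_2$ with $d_2\le3$, one of finite and one of infinite classes, with the following property. Take any $\rho_a>\rho_b\ge1$, $n_P\ge1$ and $m\ge n_Q\ge0$. In each case below there is a finite family satisfying condition 1 above, with $\alpha_1=\alpha_2=0$, $\{\rho_1,\rho_2\}=\{\rho_a,\rho_b\}$ and $C_{\rho_1}=C_{\rho_2}=1$, on which every learner has
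$$\max_{(P,Q)}\ \mathbb P\big[\mathcal E_Q(\hat h)\ge c\min\{n_P^{-1/\rho_a},B\}\big]\ge\tfrac14.$$

- (a) Finite classes, $\beta=0$: $\ B=n_Q^{-1/2}$.
- (b) Finite classes, any $\beta\in(0,1]$: $\ B=G_{n_Q}\big(\min\{n_P^{-\beta/\rho_b},1/m\}\big)$.
- (c) Infinite classes, $\beta=1$: $\ B=1/m$. Here one member of $\mathcal H_2$ labels both $P$ and $Q$ without noise.

**Remark 2 (Noise Matters).** HKM describe the construction behind their Theorem 4 as having $\beta=1$, and infer in their Remark 3 that the noise regime is irrelevant. However, as the proof of their Claim 1 notes, each of their targets has two risk minimizers in $\mathcal H_2$. These disagree on a set of positive mass, which forces $\beta=0$.

The statement of their theorem is unaffected, but the inference fails. Their classes are finite, so Theorem 2 rules out a polynomial gap for them when $\beta=1$, $C_\beta$ is bounded and the biases vanish.

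## 4 Analysis

### 4.1 Proofs for Upper-Bounds

The learners work in three stages. Source data give a confidence set at each level. Unlabeled data then give an *anchor*, a classifier within distance $O(D)$ of the confidence set of level $i$. Finally, labels are used to compare candidates with the anchor, and the comparison that matters has variance $O(D)$.

The first lemma is standard. For VC classes it is Lemma 1 of Hanneke and Kpotufe (2019), with the constants absorbed into $A$. For finite classes it follows from Bernstein's inequality and a union bound.

**Lemma 1.** There is $c_1\ge64$ with the following property. Take $n$ i.i.d. examples from $\mu$ and a class $\mathcal G$. Suppose that either

- $\mathcal G$ has VC dimension at most $d$, with $d\ge1$, and $A\ge\min\{1,\ c_1(d\log(e(n+1))+\log(1/\delta))/n\}$, or
- $\mathcal G$ is finite and $A\ge\min\{1,\ c_1\log(e|\mathcal G|/\delta)/n\}$.

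Then with probability at least $1-\delta$, for all $h,g\in\mathcal G$,
$$|R_\mu(h)-R_\mu(g)-\hat R(h)+\hat R(g)|\le w(h,g):=\sqrt{\hat\mu(h\ne g)A}+A,\tag{2}$$
$$\hat\mu(h\ne g)\le2\mu(h\ne g)+A,\qquad \mu(h\ne g)\le2\hat\mu(h\ne g)+A.\tag{3}$$

The next three lemmas are proved in Appendix A.

**Lemma 2 (Source Confidence Sets).** From the source sample one can compute an index $\hat K$ and nonempty sets $V_j\subset\mathcal H_j$, $j\le\hat K$, such that with probability at least $1-\delta$:

- (a) $\hat K\le K$ for every sufficient level $K$;
- (b) for $j\le\hat K$, we have $h_j^*\in V_j$, and $\mathcal E_{P,j}\le\epsilon_j$ on $V_j$;
- (c) for $j\ge\hat K$, we have $\mathcal E_{P,j}\le\epsilon_j$ on $V_{\hat K}$.

For a set $V$ of classifiers, let $\mathrm{DIS}(V)$ be the set of points on which its members are not unanimous.

**Lemma 3 (Small Balls).** Suppose $s=s_K<\infty$. Fix $h_0\in\mathcal H_K$ and $r>0$, and let $\mathcal B=\{h\in\mathcal H_K:\|h-h_0\|\le r\}$. Then $Q_X(\mathrm{DIS}(\mathcal B))\le sr$. Moreover, with probability at least $1-\delta$,
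$$\sup_{h\in\mathcal B}\|h-h_0\|_U\le c_2\Big(r+\sqrt{\frac{sr}m}\Big)+\frac{\log(2/\delta)}m.$$

**Lemma 4 (Anchored Selection).** Fix a classifier $f$ and a nonempty finite set $\mathcal G\subset\mathcal H$. Let $\tau=\min\{1,\ c_1\log(e(|\mathcal G|+1)/\delta)/n_Q\}$. From $n_Q$ labeled target examples one can compute $h=\mathrm{Select}(f,\mathcal G)\in\mathcal G\cup\{f\}$ such that with probability at least $1-\delta$, for all $g\in\mathcal G$:

- (a) $\mathcal E_Q(h)\le\mathcal E_Q(g)+C\min\{\|f-g\|,\sqrt{\|f-g\|\tau}\}$;
- (b) $\mathcal E_Q(h)\le2\mathcal E_Q(g)+C\tau^{1/(2-\beta)}$.

**Constructing the anchors.** Let $\|f-V\|_U=\min_{h\in V}\|f-h\|_U$, and let $\mathrm{diam}_U$ denote empirical diameter. Define the score of a classifier $f$ by
$$\Lambda(f)=\min\Big\{\max_{j\le\hat K}\|f-V_j\|_U,\ \ \min_{l\le\hat K}\Big[\mathrm{diam}_U(V_l)+\max_{l\le j\le\hat K}\|f-V_j\|_U\Big]\Big\}.$$
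Empirical distances take finitely many values, so all the minima below are attained. Set
$$\eta_1=\min\Big\{1,\frac{c_1\log(e(\hat K+2)/\delta)}m\Big\},\qquad \eta_2=\min\Big\{1,\frac{c_1\big((d_{\hat K}+1)\log(e(m+1))+\log(1/\delta)\big)}m\Big\}.$$
Let $\mathrm{Merge}(f,f',\eta)$ equal $f$ if $\|f-f'\|_U\le5\eta$, and $f'$ otherwise.

> **Algorithm 1 (Anchors).** Input: $V_1,\dots,V_{\hat K}$ and $U$.
>
> 1. Let $f_0(x)$ be the common label of $V_j$ at $x$, for the largest $j\le\hat K$ with $x\notin\mathrm{DIS}(V_j)$. If there is no such $j$, let $f_0(x)=+1$.
> 2. Pick $v_j\in V_j$ without looking at $U$. Let $f_1$ minimize $\Lambda$ over $\{v_1,\dots,v_{\hat K}\}$.
> 3. Let $f_2$ minimize $\Lambda$ over $V_{\hat K}$. For each $j\le\hat K$, let $g_j\in V_j$ minimize $\|f_2-g_j\|_U$.
> 4. Let $f'=\mathrm{Merge}(f_0,f_1,c_3\eta_1)$ and $f_3=\mathrm{Merge}(f',f_2,7\eta_2)$, where $c_3=12c_2+13$.

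Condition on a source sample for which the conclusions of Lemma 2 hold. Put
$$\iota=\min\{i,\hat K\},\qquad g=g_\iota,\qquad r=2C_\beta\omega^\beta,\qquad r_0=2C_\beta\alpha^\beta\le r,\qquad (d,s)=(d_K,s_K).$$
By parts (b) and (c) of Lemma 2 and the transfer condition,
$$\mathcal E_Q\le\psi(i)\ \text{ on }V_\iota,\qquad \mathcal E_Q\le\psi(K)\ \text{ on }V_{\hat K}.\tag{4}$$

Next, $\alpha_j\le\omega$ for $\iota\le j\le\hat K$. For $j=\iota$ this follows from (4). For $j>\iota$ we must have $\iota=i$, and it follows from the definition of $\omega$. Hence $\alpha_j\le\alpha$ for these $j$, and the Bernstein condition gives
$$\|h-h'\|\le r\quad(h,h'\in V_\iota),\qquad \|h_j^*-h_l^*\|\le r_0\quad(\iota\le j,l\le\hat K).\tag{5}$$
Let $\mathcal B$ be the ball of radius $r$ around $h_\iota^*$ in $\mathcal H_K$. By (5), it contains $V_\iota$ and $h_\iota^*,\dots,h_{\hat K}^*$.

We use three events over $U$, each of probability at least $1-\delta$:

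- (3) holds on $\{f_0,v_1,\dots,v_{\hat K},h_\iota^*\}$ with $A=\eta_1$;
- (3) holds on $\mathcal H_{\hat K}\cup\{f_0\}$ with $A=\eta_2$;
- the empirical bound of Lemma 3 holds for $\mathcal B$, if $s<\infty$.

**Claim 1.** Every classifier $f$ satisfies
$$\|f-V_\iota\|_U\le\Lambda(f)+\max_{\iota\le j\le\hat K}\|h_j^*-h_\iota^*\|_U.$$

*Proof.* If $\Lambda(f)$ is attained by its first term, or at some $l\le\iota$, then $\|f-V_\iota\|_U\le\Lambda(f)$. If it is attained at some $l>\iota$, then $\|f-h_l^*\|_U\le\|f-V_l\|_U+\mathrm{diam}_U(V_l)\le\Lambda(f)$. Since $h_\iota^*\in V_\iota$, the triangle inequality finishes the proof. ∎

**Claim 2.** On the second event, $\|f_2-g\|\le12r_0+7\eta_2$.

*Proof.* We have $\Lambda(f_2)\le\Lambda(h_{\hat K}^*)$.

If $\alpha=\omega$, then $r=r_0$. The term $l=\iota$ of the score, together with (3) and (5), gives $\Lambda(h_{\hat K}^*)\le2(2r_0+\eta_2)$.

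Otherwise $\alpha=\max_{j\le K}\alpha_j$, so all of $h_1^*,\dots,h_{\hat K}^*$ are within $r_0$ of each other. The first term of the score then gives $\Lambda(h_{\hat K}^*)\le2r_0+\eta_2$.

In both cases Claim 1 yields $\|f_2-g\|_U\le3(2r_0+\eta_2)$. Now apply (3). ∎

**Claim 3.** If $s<\infty$, then on the three events,
$$\|f_0-g\|\le sr,\qquad \|f_1-g\|\le C\big(r+\min\{sr,\sqrt{sr/m}\}\big)+c_3\eta_1.$$

*Proof.* Let $x\notin\mathrm{DIS}(\mathcal B)$. Then $V_\iota$ is unanimous at $x$, so $f_0$ uses some level $j\ge\iota$ there. Since $h_j^*\in V_j\cap\mathcal B$ and $g\in\mathcal B$, we get $f_0(x)=h_j^*(x)=g(x)$. Lemma 3 now gives the first bound.

The second bound is trivial if $\eta_1=1$, so assume $\eta_1<1$. Let $\hat r=\sup_{h\in\mathcal B}\|h-h_\iota^*\|_U$. The term $l=\iota$ of the score gives $\Lambda(f_1)\le\Lambda(v_\iota)\le4\hat r$. By Claim 1, $\|f_1-V_\iota\|_U\le5\hat r$, so $\|f_1-h_\iota^*\|_U\le6\hat r$. Hence
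$$\|f_1-g\|\le12\hat r+\eta_1+r.$$
Bound $\hat r$ by Lemma 3. Then use $\sqrt{sr/m}\le\min\{sr,\sqrt{sr/m}\}+1/m$, and note that both $1/m$ and $\log(2/\delta)/m$ are at most $\eta_1$. ∎

**Claim 4.** On the three events, $\|f_3-g\|\le C\,D_{\bar m}(\alpha,\omega,d,s)$.

*Proof.* Suppose a pair $h,h'$ satisfies (3) with $A\le\eta$, and that $\|h-g\|\le u$ and $\|h'-g\|\le v+\eta$ for some $u,v\ge0$. We first show that
$$\|\mathrm{Merge}(h,h',\eta)-g\|\le2v+12\min\{u,\eta\}.\tag{6}$$
If $h$ is returned, then $\|h-h'\|\le11\eta$, so $\|h-g\|\le\min\{u,v+12\eta\}$. If $h'$ is returned, then $5\eta<2(u+v+\eta)+\eta$. So $\eta<u+v$, and $\|h'-g\|\le2v+\min\{u,\eta\}$. This proves (6).

We have $\eta_1\le C/\bar m$ and $\eta_2\le Cd/\bar m$. Also $\min\{sr,\eta_1\}\le\sqrt{sr\eta_1}$. So Claim 3 and (6) give
$$\|f'-g\|\le C\big(r+\min\{sr,\sqrt{sr/\bar m}\}\big),$$
which holds trivially if $s=\infty$. A second use of (6), now with Claim 2, gives
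$$\|f_3-g\|\le24r_0+C\min\{r,d/\bar m\}+C\min\{sr,\sqrt{sr/\bar m},d/\bar m\}.$$
Since $1\le d\le s$, the first minimum is at most the second. ∎

**Proof of Theorem 1.** Apply Lemma 2 to the first labeled target sample, with $Q$ in place of $P$. For $Q$, the level $i_Q^*$ is sufficient. So any member $\hat h_Q$ of the last confidence set satisfies $\mathcal E_Q(\hat h_Q)\le(C_0/C_0')\epsilon_Q$, with probability at least $1-\delta$. If $n_Q=0$, take any $\hat h_Q\in\mathcal H$.

Let $\mathcal G=\{g_1,\dots,g_{\hat K},f_2,\hat h_Q\}$, and compute $h=\mathrm{Select}(f_2,\mathcal G)$ on the second sample. Here $\tau\le\min\{1,C/\bar n\}$. Lemma 4(a) with comparator $f_2$, and (4), give $\mathcal E_Q(h)\le\psi(K)$. Both parts of Lemma 4 with comparator $g$, together with (4) and Claim 2, give
$$\mathcal E_Q(h)\le2\psi(i)+C\,G_{\bar n}(\|f_2-g\|)\le2\psi(i)+C\,G_{\bar n}(\alpha^\beta+d_K/\bar m).$$

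Return $\hat h=\mathrm{Select}(h,\{h,\hat h_Q\})\in\mathcal H$, computed on the third sample. By Lemma 4(a), $\mathcal E_Q(\hat h)\le\mathcal E_Q(h)$. By Lemma 4(b),
$$\mathcal E_Q(\hat h)\le2\mathcal E_Q(\hat h_Q)+C\big(\log(3e/\delta)/n_Q\big)^{1/(2-\beta)},$$
which is at most $\epsilon_Q$ for large enough $C_0'$. We used five events, each of failure probability at most $\delta$. ∎

**Proof of Theorem 2.** Return $\hat h=\mathrm{Select}(f_3,\mathcal G)$, with the same $\mathcal G$ and the second sample. Lemma 4 with comparator $g$, together with (4) and Claim 4, gives the first bound. Lemma 4(b) with comparator $\hat h_Q$ gives the second. This uses six events.

For the last statement, let $i$ minimize $\psi$ over the levels up to $K$. Then $\alpha\le\omega=\psi(i)$, so $G_{\bar n}(D_{\bar m})\le(1+s_K)\psi(i)$. ∎

### 4.2 Proofs for Lower-Bounds

We extend Example 2 in two ways. Rows and columns are replaced by sets that $k$ observations cannot reveal. The target is also tuned so that gains and losses nearly cancel, which lets the classifiers of the good level disagree on mass $\omega^\beta$ while differing in risk by only $\omega$.

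For subsets $F_1,\dots,F_M$ of a finite set $Z$ with uniform measure $\mu$, write $\mu_j=\mu(\cdot\mid F_j)$ and $\bar\mu_j=\mu(\cdot\mid Z\setminus F_j)$.

**Definition 6.** For integers $q\ge32$ and $k\ge1$, these sets form a *$(q,k)$-design* if the following hold.

- (D1) $\mu(F_j)=1/q$ for all $j$, and $\mu(F_j\cap F_{j'})\le2/q^2$ for $j\ne j'$.
- (D2) Let $J$ be uniform on $[M]$. Given $J$, draw $t\le k$ points independently, each from a prescribed one of $\mu_J,\bar\mu_J$. Then their joint law is within total variation $0.01$ of $\mu^t$.

The singletons of $[q]$ form a $(q,1)$-design.

**The hierarchy.** Let $\mathcal X=Z^2\cup\{o,z\}$, and call $Z^2$ the *core*. On the core, define
$$a_j(x,x')=+1\iff x\in F_j,\qquad b_l(x,x')=-1\iff x'\in F_l.$$
Set $a_j(o)=b_l(o)=b_l(z)=+1$ and $a_j(z)=-1$. Let $\mathcal H_1=\{a_j\}_{j\le M}$ and $\mathcal H_2=\mathcal H_1\cup\{b_l\}_{l\le M}$.

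A union of two classes of VC dimension $d$ has VC dimension at most $2d+1$. So the singleton design gives $d_2\le3$, and also $s_2\le|\mathcal H_2|=2q$. Designs with larger $k$ are built in Appendix B.

**Lemma 5.** There is $c_4\ge1$ such that, for all $q\ge32$ and $k\ge1$, some $(q,k)$-design has $d_2\le c_4k$ and $s_2\le c_4qk\log q$.

**Proposition 1.** Take a $(q,k)$-design, $n_P\ge k$, $m\ge n_Q\ge0$, $\beta\in[0,1]$ and $1\le\rho_b<\rho_a\le\infty$. Let
$$\omega_a=\Big(\frac k{400n_P}\Big)^{1/\rho_a},\qquad \omega_b=\Big(\frac k{400n_P}\Big)^{1/\rho_b}.$$
Consider either of two cases.

- Case I: $\alpha=0$ and $\Delta=\min\{1,q\omega_b^\beta,k/m\}$.
- Case II: $q=32$, $\ 0\le\alpha\le\min\{\omega_b,1/4\}$ and $\Delta=\alpha^\beta>0$.

Let $\Gamma=10^{-5}\min\{\omega_a,G_{n_Q}(\Delta)\}$. There is a finite family satisfying condition 1 of Theorem 3, with $\alpha_1=\alpha$, $\alpha_2=0$, $\{\rho_1,\rho_2\}=\{\rho_a,\rho_b\}$ and $C_{\rho_1}=C_{\rho_2}=1$, on which every learner has
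$$\max_{(P,Q)}\mathbb P[\mathcal E_Q(\hat h)\ge\Gamma/16]\ge1/4.$$

**Construction.** The family is indexed by $(\sigma,j,l)\in\{\pm1\}\times[M]^2$. Let
$$\nu^+=\mu_j\otimes\bar\mu_l,\qquad \nu^-=\bar\mu_j\otimes\mu_l.$$
Both $a_j$ and $b_l$ equal $+1$ on the support of $\nu^+$, and $-1$ on the support of $\nu^-$.

Let $\pi=k/(100n_P)$. The source draws $(z,+1)$ with probability $1-\pi$. For each $y\in\{\pm1\}$, with probability $\pi/2$, it draws $X\sim\nu^y$ with label $y$. Thus $P$ does not depend on $\sigma$.

For the target, set
$$\theta=\min\Big\{1,\frac{q\omega_b}{2\Gamma}\Big\},\qquad \lambda=\frac{1-\theta}q,\qquad \nu=(1-\lambda)\nu^\sigma+\lambda\nu^{-\sigma}.$$
The points $o$ and $z$ have label $+1$. The rest of $Q$ depends on the case.

- *Case I.* Let $p=\min\{\Delta/100,\Gamma^\beta\}$. The marginal is $p\nu$ on the core, with the remaining mass at $o$. On the core, $\mathbb E[Y|X]=\sigma\Gamma/p$.
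- *Case II.* Let $p=\min\{\Delta/100,64\Gamma^\beta\}$. The marginal is $p\mu^2$ on the core, with mass $\alpha$ at $z$ and the remaining mass at $o$. On the core, $\mathbb E[Y|X]=\sigma(\Gamma/p)\,d\nu/d\mu^2$.

These are valid distributions, because $\Gamma\le10^{-5}\Delta\le10^{-5}$ and, in Case II, $d\nu/d\mu^2\le2q=64$.

Put $\xi(h)=\nu(h\ne\sigma)-\lambda$, so that $\xi(a_j)=\xi(b_l)=0$. In both cases the core contributes $(p-\Gamma)/2+\Gamma\nu(h\ne\sigma)$ to the risk of any classifier $h$. Therefore
$$R_Q(h)-R_Q(b_l)=\Gamma\xi(h)+\alpha\,\mathbf 1\{h(z)=-1\}+Q_X(o)\,\mathbf 1\{h(o)=-1\}.\tag{7}$$

**Claim 5.** Every pair in the family has the parameters stated in Proposition 1.

*Proof.* *The source.* The classifier $b_l$ has zero risk, and $a_j$ errs only at $z$, where all of $\mathcal H_1$ errs. So $h_1^*=a_j$, $h_2^*=b_l$ and $i_P^*=2$. At both levels, excess risk equals disagreement with the minimizer, so $\beta_{P,1}=\beta_{P,2}=1$.

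By (D1), $\mu_j(Z\setminus F_{j'})\ge1-2/q$ for $j'\ne j$. Hence, for $j'\ne j$ and $l'\ne l$,
$$\mathcal E_{P,1}(a_{j'})\ge\frac k{400n_P},\qquad \mathcal E_{P,2}(b_{l'})\ge\frac k{400n_P},\qquad \mathcal E_{P,2}\ge\frac12\ \text{ on }\mathcal H_1.\tag{8}$$

*Target risks.* Among the classifiers other than $a_j$ and $b_l$, call the $a_{j'}$ *favored* if $\sigma=-1$, and the $b_{l'}$ favored if $\sigma=+1$. Call the rest *unfavored*.

Suppose $\sigma=-1$. The first marginal of $\nu$ is
$$(1-\lambda)\bar\mu_j+\lambda\mu_j=(1-\theta)\mu+\theta\bar\mu_j.$$
Hence $\xi(a_{j'})=\theta\bar\mu_j(F_{j'})$, and (D1) gives $1/(2q)\le\bar\mu_j(F_{j'})\le2/q$. The same formula for the marginal gives $\nu(a_{j'}\ne a_j)\le2/q$. On the other hand, $\xi(b_{l'})\ge(1-\lambda)(1-2/q)-\lambda\ge1/2$.

The case $\sigma=+1$ is symmetric. Since $a_j=b_l$ on the support of $\nu$, we obtain
$$\begin{aligned}&h\text{ favored:}&&\min\Big\{\frac{\omega_b}4,\frac\Gamma{2q}\Big\}\le\Gamma\xi(h)\le\omega_b,\qquad \nu(h\ne b_l)\le\frac2q;\\ &h\text{ unfavored:}&&\frac\Gamma2\le\Gamma\xi(h)\le\Gamma\le\omega_a.\end{aligned}\tag{9}$$
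By (7), $b_l$ minimizes $R_Q$ over $\mathcal H_2$. So $\alpha_2=0$ and $\alpha_1=\alpha$.

*Transfer exponents.* Compare (8) with (9). We get $(\rho_1,\rho_2)=(\rho_b,\rho_a)$ if $\sigma=-1$, and the reverse if $\sigma=+1$, with constants 1. The members of $\mathcal H_1$ satisfy the level 2 condition for every $\rho\ge1$, because their target excess risk is at most $\Gamma+\alpha\le1/2$.

*Target noise, Case I.* We have $\|a_j-b_l\|=0$. A favored $h$ satisfies
$$\|h-b_l\|\le2p/q\le2\min\{\omega_b,\Gamma/q\}^\beta\le8\,\mathcal E_Q(h)^\beta.$$
An unfavored $h$ satisfies $\|h-b_l\|\le p\le\Gamma^\beta\le2\mathcal E_Q(h)^\beta$.

*Target noise, Case II.* Each $h\in\mathcal H_1$ satisfies $\|h-b_l\|\le p+\alpha\le2\alpha^\beta\le2\mathcal E_Q(h)^\beta$. Each $h=b_{l'}$ with $l'\ne l$ has $\mathcal E_Q(h)\ge\min\{\omega_b,\Gamma\}/64$ by (9). Therefore
$$\|h-b_l\|\le p\le64\min\{\omega_b,\Gamma\}^\beta\le2^{12}\mathcal E_Q(h)^\beta.\qquad∎$$

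**Proof of Proposition 1.** Draw $(\sigma,j,l)$ uniformly. Then draw the samples and an independent test point $X_0\sim\nu$. We modify this experiment twice.

First, replace the target labels in the core by fair coins. For one label, the KL divergence to a fair coin is at most $\mathbb E[Y|X]^2$. So the total divergence is at most
$$\frac{64\,n_Q\Gamma^2}p\le64\max\Big\{\frac{100\,n_Q\Gamma^2}\Delta,\ n_Q\Gamma^{2-\beta}\Big\}\le64\cdot10^{-5}.$$
By Pinsker's inequality, the law changes by at most $0.02$ in total variation.

Second, generate each point by first choosing its mixture component among $o$, $z$, $\mu^2$, $\nu^+$ and $\nu^-$. These choices and $\sigma$ are jointly independent of $(j,l)$. The expected number of sample points drawn from $\nu^\pm$ is at most $\pi n_P+2mp\le0.03k$ in Case I, and is $0.01k$ in Case II. By Markov's inequality, with probability at least $0.97$ there are at most $k$ such points even after counting $X_0$.

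Replace all these points by independent draws from $\mu^2$, keeping their labels. Conditionally on $\sigma$ and the components, their first coordinates are independent of their second coordinates. When there are at most $k$ points, (D2) applies to each coordinate. So the law changes by at most $0.03+0.02$.

After both changes, the samples and $X_0$ are independent of $\sigma$, so $\hat h(X_0)\ne\sigma$ has probability $1/2$. In the original experiment, therefore, $\mathbb E\,\nu(\hat h\ne\sigma)\ge0.43$.

It follows that for some $(\sigma,j,l)$, the event $\nu(\hat h\ne\sigma)\ge1/8$ has probability at least $0.43-1/8>1/4$. On that event, (7) gives $\mathcal E_Q(\hat h)\ge\Gamma(1/8-1/32)\ge\Gamma/16$. ∎

**Proof of Theorem 3.** Let $c_0=400c_4$. For any $k\le d$, we may apply Proposition 1 with $\rho_a=\infty$ and with $\rho_b$ defined by $\omega_b=\omega$. Indeed, $d/n_P\le\omega\le1/4$ ensures $n_P\ge k$ and $1\le\rho_b<\infty$. Enlarging $c_4$ to at least 3, every design used below has $d_2\le c_4k$, which gives condition 3.

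Write $r=\omega^\beta$ and $D'=\min\{sr,\sqrt{sr/m},d/m\}$. Then
$$G_{n_Q}(D_m)\le2\,G_{n_Q}(\max\{\alpha^\beta,D'\}).$$
If $\alpha^\beta\ge D'$, use Case II with the singletons of $[32]$. Otherwise use Case I, where both biases are zero. Let $k_*=\lfloor d/c_0\rfloor\ge1$, and choose the design as follows.

- If $s=\infty$, use Lemma 5 with $k=k_*$ and $q\ge\max\{32,1/r\}$. Then $\Delta\ge c\min\{1,D'\}$.
- If $s<\infty$ and $m=0$, use singletons with $q=\lfloor s/2\rfloor$. Again $\Delta\ge c\min\{1,D'\}$.
- Otherwise, use Lemma 5 with
$$k=\min\big\{k_*,\ \max\{1,\lfloor\sqrt{srm}\rfloor\}\big\},\qquad q=\max\Big\{32,\ \Big\lfloor\frac s{c_4k\log s}\Big\rfloor\Big\}.$$

In the last case, $c_4qk\log q\le s$. For $q=32$ this follows from $k\le d/c_0$, and otherwise from $q\le s$. Moreover,
$$qr\ge\frac{c\,sr}{k\log s}\ge\frac c{\log s}\min\Big\{sr,\sqrt{\frac{sr}m}\Big\},\qquad \frac km\ge c\min\Big\{\sqrt{\frac{sr}m},\frac dm\Big\}.$$
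So $\Delta\ge c\min\{1,D'\}/\log s$. The properties of $G_n$ noted after Definition 5 complete the proof. ∎

**Proof of Theorem 4.** For $k=1$, the numbers $\omega_a$ and $\omega_b$ are within a factor 400 of $n_P^{-1/\rho_a}$ and $n_P^{-1/\rho_b}$. Take the singletons of $[32]$. Part (a) is Case II with $\alpha=0$, and part (b) is Case I.

For (c), build the hierarchy from the singletons of $\mathbb N$. Use the distributions of Case I on $[q]^2\cup\{o,z\}$, with $\beta=1$ and $q\ge\max\{32,1/\omega_b\}$. Since $m\ge n_Q$, we have $G_{n_Q}(\Delta)=\Delta=\min\{1,1/m\}$.

Here $p=\Gamma$, $\theta=1$ and $\lambda=0$. So $b_l$ labels both distributions without noise, and all the Bernstein conditions hold with exponent 1.

It remains to check the classifiers with index above $q$, which are constant on $[q]^2$. They satisfy (8). Their target excess risk is 0 if they are favored and $\Gamma$ otherwise. So the transfer exponents are unchanged, and the lower bound of Proposition 1 applies. ∎

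## Conclusion

Unknown transfer exponents need not prevent oracle rates. Their cost is given by (1), and it is only a constant factor when the noise is low, the star number is finite and the biases are nonincreasing.

Our upper and lower bounds still differ by logarithmic factors. The lower bounds are also worst-case over hierarchies of a given VC dimension and star number. Determining the gap for each individual hierarchy remains open.

## References

- S. Arlot and P. Bartlett. Margin-adaptive model selection in statistical learning. *Bernoulli*, 17, 2011.
- M.-F. Balcan, S. Hanneke, R. Pukdee and D. Sharma. Reliable learning in challenging environments. arXiv:2304.03370, 2023.
- A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.
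- R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11, 2010.
- A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 39, 2011.
- S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 17, 2016.
- S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
- S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 50, 2022.
- S. Hanneke and S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189, 2024.
- S. Hanneke, S. Kpotufe and Y. Mahdaviyeh. Limits of model selection under transfer learning. *COLT*, 2023. arXiv:2305.00152.
- S. Hanneke and M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
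- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.
- V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34, 2006.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35, 1990.
- P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
- D. Schuurmans. A new metric-based approach to model selection. *AAAI*, 1997.
- K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.
- W. Zellinger et al. The balancing principle for parameter choice in distance-regularized domain adaptation. *NeurIPS*, 2021.

## A Remaining Upper-Bound Proofs

By the weighted AM–GM inequality, for $x\ge0$, $b\in[0,1]$ and $A,\zeta\in(0,1]$,
$$\sqrt{x^bA}\le\zeta x+\zeta^{-1}A^{1/(2-b)}.\tag{10}$$
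Also $A\le A^{1/(2-b)}$.

### A.1 Proof of Lemma 2

Let $A_j=c_1(d_j\log(e(n_P+1))+\log(1/\delta_j))/n_P$. With probability at least $1-\delta$, inequalities (2) and (3) hold on every $\mathcal H_j$ with $A=A_j$. Denote the corresponding widths by $w_j$. They satisfy the triangle inequality.

Let $\hat h_j$ minimize the empirical source risk over $\mathcal H_j$, and define
$$e_j(h)=\hat R(h)-\hat R(\hat h_j),\qquad t_j=\max_{h\in\mathcal H_j}\{2w_j(h,\hat h_j)-e_j(h)\},\qquad W_j(u)=\{h\in\mathcal H_j:e_j(h)\le ut_j\}.$$
Let $\hat K$ be the least $k$ with $\bigcap_{j\ge k}W_j(2)\ne\emptyset$. In a finite hierarchy the last level qualifies. In an infinite one, $t_j\ge2A_j\to\infty$, so eventually $W_j(2)=\mathcal H_j$. Set
$$V_j=W_j(8)\quad(j<\hat K),\qquad V_{\hat K}=\bigcap_{j\ge\hat K}W_j(8).$$

By definition, $w_j(h,\hat h_j)\le(t_j+e_j(h))/2$. So (2) gives, for $h\in\mathcal H_j$,
$$\tfrac12\big(e_j(h)-t_j\big)\le R_P(h)-R_P(\hat h_j)\le\tfrac12\big(3e_j(h)+t_j\big).\tag{11}$$
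This has three consequences:

- (i) $e_j(h_j^*)\le t_j$;
- (ii) if $g\in W_j(2)$, $h\in\mathcal H_j$ and $R_P(h)\le R_P(g)$, then $h\in W_j(8)$;
- (iii) $\mathcal E_{P,j}\le13t_j$ on $W_j(8)$.

*Part (a).* Let $K$ be sufficient, let $j\ge K$, and write $e=e_j(h_K^*)$. Using $A_j\ge64d_j/n_P$, then (3), then the triangle inequality and (i),
$$\mathcal E_{P,j}(h_K^*)\le\tfrac18\sqrt{P_X(h_K^*\ne h_j^*)A_j}\le\tfrac15w_j(h_K^*,h_j^*)\le\tfrac1{10}(3t_j+e).$$
By (11), $e\le t_j+2\mathcal E_{P,j}(h_K^*)\le t_j+(3t_j+e)/5$, so $e\le2t_j$. Thus $h_K^*\in\bigcap_{j\ge K}W_j(2)$, and $\hat K\le K$.

*Membership in part (b).* For $j<\hat K$, (i) gives $h_j^*\in V_j$. For $j=\hat K$, take any $g\in\bigcap_{l\ge\hat K}W_l(2)$. Then $g\in\mathcal H_{\hat K}$, so $R_P(h_{\hat K}^*)\le R_P(g)$, and (ii) gives $h_{\hat K}^*\in V_{\hat K}$.

*Risk bounds in parts (b) and (c).* If $A_j>1$, then $\epsilon_j\ge1$ and there is nothing to prove. Otherwise put $T=A_j^{1/(2-\beta_{P,j})}$. By (iii), it suffices to show $t_j\le CT$.

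For $h\in\mathcal H_j$, write $x=\mathcal E_{P,j}(h)$ and $y=\mathcal E_{P,j}(\hat h_j)$. By (3), the Bernstein condition and (10),
$$w_j(h,\hat h_j)\le(x+y)/6+CT.$$
Taking $h=h_j^*$, and using $y\le w_j(h_j^*,\hat h_j)$ from (2), we get $y\le CT$. For general $h$, (2) gives $e_j(h)\ge x-y-w_j(h,\hat h_j)$. Therefore
$$2w_j(h,\hat h_j)-e_j(h)\le3w_j(h,\hat h_j)-x+y\le CT.\qquad∎$$

### A.2 Proof of Lemma 3

We use two published facts about a class of star number $s$, a member $h_0$ of it, and any distribution $Q_X$.

- For every $r>0$, the ball of radius $r$ around $h_0$ has a disagreement region of mass at most $sr$ (Hanneke and Yang, 2015, Theorem 10). This is the first assertion of the lemma.
- Let $V$ consist of the members that agree with $h_0$ on $N$ i.i.d. points. For $x\ge1$, with probability at least $1-e^{-x}$, we have $Q_X(\mathrm{DIS}(V))\le c_5(s+x)/N$ (Hanneke, 2016; see Section 1.2 there).

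Assume $m\ge1$. Let $c_2=\max\{2,5e^5c_5\}$ and
$$t=\big\lceil c_2(mr+\sqrt{smr})+\log(2/\delta)\big\rceil.$$
Let $E$ be the event that some $h\in\mathcal B$ disagrees with $h_0$ on at least $t$ points of $U$. It suffices to show $\mathbb P(E)\le\delta$. We may assume $t\le m$, which implies $r\le1/2$.

Draw $N=\lceil t/r\rceil$ further independent points, and define $V\subset\mathcal H_K$ from them as above. Let $E'$ be the event that $\mathrm{DIS}(V)$ contains at least $t$ points of $U$.

Given any $U$ for which $E$ occurs, a fixed witness $h$ belongs to $V$ with probability at least $(1-r)^N\ge e^{-2rN}\ge e^{-3t}$. When it does, $E'$ occurs. Hence $\mathbb P(E')\ge e^{-3t}\,\mathbb P(E)$.

On the other hand, except with probability $e^{-4t}$, the set $\mathrm{DIS}(V)$ has mass at most $p=c_5r(s+4t)/t$. This set is independent of $U$, and
$$\frac{mp}t=c_5\Big(\frac{smr}{t^2}+\frac{4mr}t\Big)\le\frac{5c_5}{c_2}\le e^{-5}.$$
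So $\mathbb P(E')\le e^{-4t}+(emp/t)^t\le2e^{-4t}$. Combining the two bounds gives $\mathbb P(E)\le2e^{-t}\le\delta$. ∎

### A.3 Proof of Lemma 4

Let $S$ be the labeled sample. We work on the event that (2) and (3) hold on $\mathcal G\cup\{f\}$ with $A=\tau$. Redefine $w(u,u)=0$, which preserves (2).

> **Algorithm 2 (Select).** Input: $f$, $\mathcal G$ and $S$.
>
> 1. Let $f'\in\mathcal G$ minimize $\|f-f'\|_S$. Set $\bar f=f$ if $\|f-f'\|_S\le2\tau$, and $\bar f=f'$ otherwise.
> 2. Let $h'$ minimize $\hat R(u)+w(u,\bar f)$ over $u\in\mathcal G\cup\{\bar f\}$.
> 3. Let $\tilde h$ minimize $\hat R$ over $\mathcal G$. Return $h=\tilde h$ if $\hat R(h')-\hat R(\tilde h)>w(h',\tilde h)$, and $h=h'$ otherwise.

By (3), $\bar f$ is within distance $5\tau$ of some member of $\mathcal G$.

Fix $g\in\mathcal G$. We also have $\|\bar f-g\|\le18\|f-g\|$. This is clear if $\bar f=f$. Otherwise $2\tau<\|f-g\|_S\le2\|f-g\|+\tau$, so $\tau<2\|f-g\|$, and
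$$\|f'-g\|\le4\|f-g\|_S+\tau\le8\|f-g\|+5\tau\le18\|f-g\|.$$

*Part (a).* By (2), step 3 ensures $R_Q(h)\le R_Q(h')$. For every $u\in\mathcal G\cup\{\bar f\}$,
$$\begin{aligned}R_Q(h')-R_Q(\bar f)&\le\hat R(h')-\hat R(\bar f)+w(h',\bar f)\\&\le\hat R(u)-\hat R(\bar f)+w(u,\bar f)\le R_Q(u)-R_Q(\bar f)+2w(u,\bar f).\end{aligned}$$
Apply this with $u=\bar f$ and with $u=g$, and write $v=\|\bar f-g\|$. We get
$$R_Q(h)-R_Q(g)\le\min\big\{v,\ 2\sqrt{(2v+\tau)\tau}+2\tau\big\}\le6\min\{v,\sqrt{v\tau}\}.$$
The last step follows by treating $v\le\tau$ and $v>\tau$ separately. Since $v\le18\|f-g\|$, part (a) follows.

*Part (b).* For $u\in\mathcal G\cup\{\bar f\}$, let $x_u=\mathcal E_Q(u)+5\tau$. Each such $u$ is within $5\tau$ of a member of $\mathcal H$. So $x_u\ge0$ and $\|u-h_Q^*\|\le C_\beta x_u^\beta+5\tau$. With $T=\tau^{1/(2-\beta)}$, inequalities (3) and (10) give
$$w(u,u')\le(x_u+x_{u'})/12+CT.$$

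By (2), $x_{\tilde h}\le x_g+w(\tilde h,g)$, so $x_{\tilde h}\le\frac{13}{11}x_g+CT$. By step 3 and (2), $x_h\le x_{\tilde h}+2w(h,\tilde h)$, so $x_h\le\frac75x_{\tilde h}+CT$.

Since $\frac75\cdot\frac{13}{11}<2$ and $\tau\le T$, we conclude that $\mathcal E_Q(h)\le2\mathcal E_Q(g)+CT$. ∎
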